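\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dimH}{\dim_{\mathrm H}}
\DeclareMathOperator{\Id}{Id}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[proposition]{Example}

\title{Norm-one projections and alternating metric projections for almost all subspaces of a finite dimensional Banach space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.} In every smooth and strictly convex finite dimensional Banach space we determine, up to a null set, the pairs of subspaces for which alternating metric projections converge to the metric projection onto the intersection. Trivial cases aside, this happens only where the unit sphere coincides with one of countably many ellipsoids, and it is then an instance of von Neumann's theorem. The proof rests on a sharp form of the Blaschke--Kakutani theorem for arbitrary norms: outside a set of Hausdorff codimension at least one in the Grassmannian, a subspace of dimension at least two is $1$-complemented if and only if along it the unit sphere agrees with a cylinder or with one of countably many quadrics. The bound on the codimension is optimal in all dimensions.\\[2mm]
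\noindent\textbf{Keywords.} Metric projection, alternating projection method, $1$-complemented subspace, Blaschke--Kakutani theorem, Hausdorff dimension\\[2mm]
\noindent\textbf{Mathematics Subject Classifications (2020).} 46C15, 41A65, 47J26, 52A21, 28A78
\end{abstract}

\section{Introduction}

Let $X$ be a real, finite dimensional, smooth and strictly convex Banach space. Given a subspace $M$, every $x\in X$ has a unique nearest point $P_Mx$ in $M$. The mapping $P_M$, which is usually nonlinear, is the \emph{metric projection onto $M$}. We study the pairs of subspaces $(M,N)$ which satisfy
\begin{equation}\label{eq:vN}
\lim_{j\to\infty}(P_MP_N)^jx=P_{M\cap N}x\qquad\text{for all } x\in X.
\end{equation}

By a theorem of J.~von Neumann~\cite{vN}, all pairs in a Hilbert space have this property. W.~Stiles proved in~\cite{Stiles} that in our setting the limit always exists and lies in $M\cap N$, but that from dimension three on only Hilbert spaces satisfy~\eqref{eq:vN} for all pairs. In~\cite{BL}, C.~Bargetz and F.~Luggin asked how many pairs satisfy~\eqref{eq:vN} in a given space. They showed that linearity of $P_{M\cap N}$ is sufficient, and that for two random planes in $\ell_p^3$, $p\neq2$, it has probability zero.

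If $P_L$ is linear, then the annihilator $L^\perp\subset X^*$ is \emph{$1$-complemented}, i.e.\ it is the range of a linear projection of norm one. This links the problem to the theorem of W.~Blaschke and S.~Kakutani~\cite{Kakutani}: if $2\le k<\dim Y$ and all $k$-dimensional subspaces of a normed space $Y$ are $1$-complemented, then $Y$ is Euclidean. The closest predecessor of our work is the local version of this theorem due to S.~Ivanov, D.~Mamaev and A.~Nordskova~\cite{IMN}, which also covers non-symmetric convex bodies. It says that in the region swept out by a connected \emph{open} family of $1$-complemented subspaces the unit ball is an ellipsoid or a cylinder. However, the $1$-complemented subspaces can form a nowhere dense set of almost full measure, see Example~\ref{ex:caps}.

This leads to the following two questions.
\begin{enumerate}[(i)]
\item How large can a family of $1$-complemented subspaces be if it comes neither from quadrics nor from cylinders?
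\item In which spaces does~\eqref{eq:vN} hold with positive probability, and for which pairs?
\end{enumerate}
We answer both of them in all dimensions.

Section~2 contains the tools we need from geometric measure theory.

In Section~3, we consider an arbitrary norm on an $n$-dimensional space. For $2\le k<n$, Theorem~\ref{thm:main} describes all $1$-complemented $k$-dimensional subspaces, except for a set of Hausdorff dimension at most $k(n-k)-1$. Along each of them the unit sphere is a cylinder, or it agrees with a quadric with which it shares a set of positive area. The bound is attained for all $k$ and $n$.

In Section~4, we prove a converse of von Neumann's theorem which holds pair by pair (Theorem~\ref{thm:pairs}). Almost every pair of proper subspaces with nonzero intersection satisfies~\eqref{eq:vN} if and only if $P_M$, $P_N$ and $P_{M\cap N}$ are orthogonal projections for a common inner product. The unit sphere of this inner product can be chosen to share a set of positive area with that of $X$. So in the absence of such an ellipsoid the probability of~\eqref{eq:vN} is zero.

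\section{Sets of Hausdorff codimension less than one}

We write $|\cdot|$ for Euclidean norms, $\dimH$ for the Hausdorff dimension and
\[
I_s(\mu)=\iint|x-y|^{-s}\,d\mu(x)\,d\mu(y)=c_{d,s}\int_{\R^d}|\hat\mu(\xi)|^2|\xi|^{s-d}\,d\xi,\qquad 0<s<d,
\]
for the energy of a finite, compactly supported measure on $\R^d$. By Frostman's lemma, a Borel set of dimension greater than $s$ contains the support of a nonzero measure of this kind with $I_s(\mu)<\infty$. Such a measure vanishes on sets of dimension less than~$s$. See~\cite[Chapters~8 and~12]{Mattila} for these facts.

We begin with a standard observation.

\begin{lemma}\label{lem:cone}
Let $E\subset\R^d$. For all $p\in E$ outside a set of dimension at most $d-1$, every line through $p$ is a limit of lines joining $p$ to points $q_j\in E\setminus\{p\}$ with $q_j\to p$.
\end{lemma}

\begin{proof}
If $p$ is exceptional, then $E\cap B(p,r)$ misses an open double cone with vertex $p$. The radius $r$, the axis and the aperture can be taken from a fixed countable family. On a set of diameter less than $r$ consisting of exceptional points with the same data, the orthogonal projection along the axis is bi-Lipschitz.
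\end{proof}

In the plane we need finer information. We recall the following classical results, of which the last two are the projection and slicing theorems of J.~M.~Marstrand~\cite{Marstrand}.

\begin{proposition}[{see~\cite[Chapters~6 and~8--10]{Mattila}}]\label{prop:marstrand}
Let $E\subset\R^2$ be compact and $1<s<\dimH E$. There is a compact $K\subset E$ such that $\mu=\mathcal H^s|_K$ is nonzero and $\mu(B(x,r))\le Cr^s$ for all $x$ and $r$. This measure has the following properties.
\begin{enumerate}[(i)]
\item We have $\limsup_{r\to0}r^{-s}\mu(B(p,r))>0$ for $\mu$-almost every $p$.
\item Almost every orthogonal projection of $\mu$ onto a line is absolutely continuous.
\item If $K'\subset K$ is compact, then for $\mu$-almost every $p\in K'$ almost every line through $p$ meets $K'$ in a set of dimension $s-1$.
\end{enumerate}
\end{proposition}

Let $\ell\subset\R^2$ be a line and let $y$ be the signed distance from $\ell$. We call $\ell$ \emph{regular} for $E$ if for all $q\in E\cap\ell$, all $t\in\R$ and all positive sequences $r_j\to0$ there are $q_j\in E$ with $q_j\to q$ and $y(q_j)/r_j\to t$.

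\begin{lemma}\label{lem:point}
Every compact $E\subset\R^2$ with $\dimH E>1$ contains a point $p$ with the following properties.
\begin{enumerate}[(i)]
\item Almost every line $\ell$ through $p$ is regular, and $p$ is an accumulation point of $E\cap\ell$.
\item There are positive $r_j\to0$ and $a_j,b_j\in E$ such that $(a_j-p)/r_j$ and $(b_j-p)/r_j$ converge to linearly independent vectors $a$ and $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $s$, $K$ and $\mu$ from Proposition~\ref{prop:marstrand}. We show that $\mu$-almost every $p$ will do. Let $D$ run through the closed discs with rational centre and radius.

Fix an orthogonal projection $\pi$ onto a line. Almost every $c$ is a Lebesgue density point of each of the compact sets $\pi(E\cap D)$ which contain it. For these sets we then have $\operatorname{dist}(c+tr,\pi(E\cap D))=o(r)$, and a diagonal argument shows that $\pi^{-1}(c)$ is regular. The density condition is a Borel condition on $(\pi,c)$. Hence, by Proposition~\ref{prop:marstrand}(ii) and Fubini's theorem, almost every line through $\mu$-almost every point is regular. Applying Proposition~\ref{prop:marstrand}(iii) to the sets $K\cap D$ gives the rest of~(i).

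For~(ii), choose $r_j\to0$ and $c>0$ with $\mu(B(p,r_j))\ge cr_j^s$. The part of a strip of width $2\varepsilon r_j$ inside $B(p,r_j)$ is covered by $O(1/\varepsilon)$ discs of radius $\varepsilon r_j$, so its measure is $O(\varepsilon^{s-1}r_j^s)$. Thus, for a small fixed $\varepsilon$, no such strip contains $K\cap B(p,r_j)$. In this set choose $a_j$ with $|a_j-p|\ge\varepsilon r_j$, and $b_j$ at distance at least $\varepsilon r_j$ from the line through $p$ and $a_j$. It remains to pass to a subsequence.
\end{proof}

The last lemma of this section concerns measures on the space $\R^{m\times k}$ of matrices. Its first part is a variant of the slicing theorems in~\cite[Chapter~10]{Mattila}. The second is an estimate of the kind used by D.~Oberlin~\cite{Oberlin} for unions of planes. Put $U=\{u\in\R^k\colon1\le|u|\le2\}$, and let $\nu_\mu$ be the image of the measure $du\otimes\mu$ on $U\times\R^{m\times k}$ under $(u,A)\mapsto(u,Au)$.

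\begin{lemma}\label{lem:matrices}
Let $k\ge2$, $m\ge1$ and $0<\sigma<1$. Let $\mu$ be a measure on $\R^{m\times k}$, supported in $B(0,R)$, with $I_{km-\sigma}(\mu)<\infty$.
\begin{enumerate}[(i)]
\item For almost every unit vector $z\in\R^m$, every compact set $K$ with $\mu(K)>0$ meets some affine subspace $\{A_0+zf^\top\colon f\in\R^k\}$ in a set of dimension greater than $k-1$.
\item The measure $\nu_\mu$ has a density in $L^2(\R^{k+m})$ and $\|\nu_\mu\|_2^2\le CI_{km-\sigma}(\mu)$, where $C$ depends only on $k,m,\sigma$ and $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Considering the longest column of $\xi\in\R^{m\times k}$ and using $\sigma<1$, we see that $\int_{S^{m-1}}|\xi^\top z|^{-\sigma}dz\le C|\xi|^{-\sigma}$. Hence
\[
\int|\hat\mu(\xi)|^2|\xi^\top z|^{-\sigma}\,d\xi<\infty
\]
for almost every $z$. Fix such a $z$ and write matrices as $zf^\top+y$, with $y$ in the orthogonal complement of $\{zf^\top\colon f\in\R^k\}$. Let $g_\varepsilon(f,y)$ and $h_\varepsilon(f,y)$ be the standard mollifications of $\mu$ and $\mu|_K$. Since $0\le h_\varepsilon\le g_\varepsilon$, the energy formula in $f$ and Plancherel's theorem in $y$ yield
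\[
\int I_{k-\sigma}(h_\varepsilon(\cdot,y))\,dy\le\int I_{k-\sigma}(g_\varepsilon(\cdot,y))\,dy=c\int|\hat g_\varepsilon(\xi)|^2|\xi^\top z|^{-\sigma}\,d\xi\le C
\]
uniformly in $\varepsilon\in(0,1)$. The functions $M_\varepsilon(y)=\int h_\varepsilon(f,y)\,df$ have integral $\mu(K)$ and uniformly bounded supports, so $\int M_\varepsilon^2\,dy$ is bounded away from zero. Therefore there are points $y_\varepsilon$ with $M_\varepsilon(y_\varepsilon)>0$ for which the probability measures $h_\varepsilon(\cdot,y_\varepsilon)/M_\varepsilon(y_\varepsilon)$ have uniformly bounded $(k-\sigma)$-energy. Along a sequence $\varepsilon\to0$, the points $y_\varepsilon$ converge to some $A_0$ and these measures converge weakly to a probability measure on $\{f\colon A_0+zf^\top\in K\}$. By lower semicontinuity its energy is finite, so this set has dimension at least $k-\sigma$.

(ii) The image of $\mu$ under $A\mapsto Au$ has Fourier transform $\eta\mapsto\hat\mu(\eta u^\top)$. So we have to estimate $\int_U\int_{\R^m}|\hat\mu(\eta u^\top)|^2\,d\eta\,du$. If $\chi$ is a smooth cut-off function equal to one on $B(0,R)$, then $|\hat\mu|^2\le C|\hat\mu|^2*|\hat\chi|$ by the Cauchy--Schwarz inequality. It therefore suffices to show that
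\begin{equation}\label{eq:cutoff}
\int_U\int_{\R^m}|\hat\chi(\eta u^\top-\xi)|\,d\eta\,du\le C|\xi|^{-\sigma}.
\end{equation}
As $\hat\chi$ decays rapidly, the inner integral is at most $Cd^{-\sigma}$, where $d$ is the distance from $\xi$ to the subspace $\{\eta u^\top\colon\eta\in\R^m\}$. If $\theta$ is the angle between $u$ and the longest row of $\xi$, then $d\ge m^{-1/2}|\xi|\sin\theta$. Since $\sigma<1\le k-1$, the function $(\sin\theta)^{-\sigma}$ is integrable over $U$, and~\eqref{eq:cutoff} follows.
\end{proof}

\section{Characterisation of almost all $1$-complemented subspaces}

In this section $Y$ is an arbitrary real normed space of dimension $n$. We denote by $G_k(Y)$ the Grassmannian of its $k$-dimensional subspaces. This is a manifold of dimension $k(n-k)$, on which null sets and the Hausdorff dimension are defined by means of charts. The duality mapping
\[
Jx=\{f\in Y^*\colon f(x)=\|x\|^2=\|f\|^2\}
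\]
is the subdifferential of $\frac12\|\cdot\|^2$, and it is single-valued almost everywhere.

For a symmetric positive semidefinite operator $T\colon Y\to Y^*$ we consider the closed cone
\[
C_T=\{x\in Y\colon Tx\in Jx\}.
\]
On $C_T$ we have $\|x\|^2=\langle Tx,x\rangle$. Its unit vectors are the points at which the quadric $\langle Tx,x\rangle=1$ touches the unit sphere. Let $\Q(Y)$ be the set of those $T$ for which $C_T$ has positive Lebesgue measure. This set is countable, because $C_T\cap C_{T'}$ is a null set for $T\ne T'$.

We call a subspace $W\subset Y$
\begin{itemize}
\item \emph{quadratic} if $W\subset C_T$ for some $T\in\Q(Y)$;
\item \emph{cylindrical} if there are a linear complement $Z$ of $W$ and $\varepsilon>0$ such that $\|w+z\|=\|w\|$ for all $w\in W$ and $z\in Z$ with $\|z\|\le\varepsilon\|w\|$.
\end{itemize}
A quadratic subspace is Euclidean. It is also $1$-complemented, since $\|w\|^2=\langle Tw,w+z\rangle\le\|w\|\|w+z\|$ for $w\in W$ and every $z$ annihilated by $T(W)$. A cylindrical subspace is $1$-complemented because a local minimum of a convex function is a global one. The main result of this section says that there are very few other examples.

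\begin{theorem}\label{thm:main}
Let $Y$ be a real normed space of dimension $n$ and let $2\le k<n$. The set of $1$-complemented subspaces $W\in G_k(Y)$ which are neither quadratic nor cylindrical has Hausdorff dimension at most $k(n-k)-1$.
\end{theorem}

We first deal with hyperplanes, starting with two properties of projections onto them.

\begin{lemma}\label{lem:proj}
Let $V$ be a normed space with $3\le\dim V<\infty$ and let $\Pi_i=\Id-f_i(\cdot)v_i$, where $f_i(v_i)=1$, be norm-one projections onto the hyperplanes $W_i=\ker f_i$.
\begin{enumerate}[(i)]
\item If $W_1\ne W_2$ and $v_1,v_2$ are linearly independent, then there is a norm-one projection of $W_1$ onto $W_1\cap W_2$ whose kernel is spanned by $\Pi_1v_2$.
\item If $V=\R^3$, then $\det(f_1,f_2,f_3)\det(v_1,v_2,v_3)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The operator $S=\Pi_1\Pi_2|_{W_1}=\Id-f_2(\cdot)\Pi_1v_2$ has norm at most one. The kernel of $\Id-S$ is $W_1\cap W_2$ and its range is spanned by $\Pi_1v_2\neq0$. By the mean ergodic theorem, the Ces\`aro means of $S$ converge to the required projection.

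(ii) The product is the determinant of $\sum_if_i(\cdot)v_i=3\Id-\Pi_1-\Pi_2-\Pi_3$, and this operator has no negative eigenvalue.
\end{proof}

For $q_1,q_2,q_3\in\R^2$ put $[q_1,q_2,q_3]=\det(q_2-q_1,q_3-q_1)$. In affine coordinates, part~(ii) will say that passing from ranges to kernels never reverses the orientation of a triangle. The idea that orientations should be rigid above dimension one appears in a conjecture of R.~de Joannis de Verclos, see Conjecture~5 in~\cite{Goaoc}; that paper proves rigidity for measures whose supports have interior points. What we need is the following statement at a single point.

\begin{lemma}\label{lem:pencil}
Let $E$ and $p$ be as in Lemma~\ref{lem:point}, and let $F\colon E\to\R^2$ be continuous with
\begin{equation}\label{eq:orient}
[q_1,q_2,q_3]\,[F(q_1),F(q_2),F(q_3)]\ge0\qquad\text{for all } q_1,q_2,q_3\in E.
\end{equation}
Assume that $F$ maps no neighbourhood of $p$ in $E$ into a line, and that it takes at least three values on almost every line through $p$. Then there is an invertible linear mapping $R$ such that almost every line $p+\R e$ contains a point $q\in E$ for which $F(q)-F(p)$ is a nonzero multiple of $Re$.
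\end{lemma}

\begin{proof}
Let $r_j,a_j,b_j,a,b$ be as in Lemma~\ref{lem:point}(ii). Throughout the proof, limits in $j$ are taken along a fixed free ultrafilter.

Let $\ell=p+\R e$, $|e|=1$, be a regular line which contains points $p_1=p$, $p_2$, $p_3$ of $E$ with distinct images. Almost every line through $p$ is of this kind. By regularity, $p_3$ is a limit of points of $E$ from either side of $\ell$. Hence~\eqref{eq:orient} shows that the three images lie on a line $\ell'=F(p)+\R e'$, $|e'|=1$.

Use the coordinates $s(q)=\langle e,q-p\rangle$ and $y(q)=\det(e,q-p)$. With indices taken modulo three,
\begin{equation}\label{eq:expand}
[q_1,q_2,q_3]=\sum_{i=1}^3\big(s(q_{i+2})-s(q_{i+1})\big)\,y(q_i).
\end{equation}
Put $c_i=s(p_{i+2})-s(p_{i+1})\ne0$. Define $y'$ and $c_i'\ne0$ in the same way, using $e'$ and the points $F(p_i)$. We say that a sequence $\mathbf q=(q_j)$ in $E$ has \emph{type} $(i,t)$ if $q_j\to p_i$ and $c_iy(q_j)/r_j\to t\in\R$. In this case we set $h_j(\mathbf q)=c_i'y'(F(q_j))$. By regularity, all types occur. If $\mathbf q^i$ has type $(i,t_i)$ for $i=1,2,3$, then~\eqref{eq:orient} and~\eqref{eq:expand} give
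\begin{equation}\label{eq:sign}
(t_1+t_2+t_3)\sum_{i=1}^3(1+o(1))\,h_j(\mathbf q^i)\ge0
\end{equation}
for all $j$ in a member of the ultrafilter.

Fix six sequences of the types $(i,\pm1)$. Fix a seventh sequence whose $j$-th term lies in $E\cap B(p,r_j)$ and is not mapped into $\ell'$; it has type $(1,t)$ for some $t$. Let $\lambda_j>0$ be the largest of the seven numbers $|h_j|$. For every sequence which has a type put
\[
u(\mathbf q)=\lim_jh_j(\mathbf q)/\lambda_j\in[-\infty,\infty].
\]
Suppose that $u$ is finite for some sequences of the six types $(i,\pm\tau)$. Applying~\eqref{eq:sign} once with two of them having parameter $\tau$, and once with two having parameter $-\tau$, we see that $u$ is finite for every sequence of type $(i,t)$ with $|t|<2\tau$. Starting from $\tau=1$, we conclude that $u$ is always finite. So~\eqref{eq:sign} becomes
\begin{equation}\label{eq:limit}
(t_1+t_2+t_3)\big(u(\mathbf q^1)+u(\mathbf q^2)+u(\mathbf q^3)\big)\ge0.
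\end{equation}

If $\mathbf q$ and $\tilde{\mathbf q}$ have types $(i,t)$ and $(i,\tilde t)$ with $t<\tilde t$, then $u(\mathbf q)\le u(\tilde{\mathbf q})$. To see this, use~\eqref{eq:limit} with two further sequences whose parameters add up to $-(t+\tilde t)/2$. Now choose one sequence of each type $(i,t)$, the constant one if $t=0$, and let $\phi_i(t)$ be its value of~$u$. The functions $\phi_i$ are nondecreasing and vanish at zero. By~\eqref{eq:limit},
\[
\phi_1(t_1)+\phi_2(t_2)+\phi_3(-t_1-t_2)=0
\]
whenever $\phi_3$ is continuous at $-t_1-t_2$, hence almost everywhere. Taking the mixed distributional derivative we obtain $\phi_3''=0$, and by monotonicity $\phi_3(t)=\kappa t$ for all $t$. So the identity holds everywhere and $\phi_1=\phi_2=\phi_3$. By the monotonicity of $u$, we have $u(\mathbf q)=\kappa t$ for every sequence of type $(i,t)$. Moreover $\kappa\ne0$, since $|u|=1$ for one of the seven sequences.

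We apply this to $(a_j)$ and $(b_j)$, which have types $(1,c_1\det(e,a))$ and $(1,c_1\det(e,b))$. The linear mappings
\begin{align*}
Bx&=\big(\det(x,a),\det(x,b)\big),\\
B_jx&=\big(\det(x,F(a_j)-F(p)),\det(x,F(b_j)-F(p))\big)
\end{align*}
do not depend on $\ell$, and $B$ is invertible. We have shown that $c_1'B_je'/\lambda_j\to\kappa c_1Be$, so $\R B_je'\to\R Be$ in the projective line. It follows that different lines $\ell$ give different lines~$\ell'$, and that $B_j$ is invertible for all $j$ in a member of the ultrafilter. Since invertible linear mappings preserve cross-ratios, so does the correspondence $\R e\mapsto\R e'$. It is therefore induced by an invertible linear mapping $R$.
\end{proof}

We call a norm-one projection $\Id-f(\cdot)v$ \emph{flat} if there is an $\varepsilon>0$ such that $\|w+tv\|=\|w\|$ whenever $w\in\ker f$ and $|t|\le\varepsilon\|w\|$.

\begin{proposition}\label{prop:hyper}
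Let $V$ be a normed space of dimension $k+1\ge3$ and let $E\subset G_k(V)$ be compact with $\dimH E>k-1$. Assume that there are norm-one projections onto the hyperplanes $W\in E$ which depend continuously on $W$ and none of which is flat. Then some $W\in E$ is Euclidean.
\end{proposition}

\begin{proof}
We replace $E$ by a small compact piece of dimension greater than $k-1$. We may then choose coordinates $V=\R^k\times\R$ in which the members of $E$ are graphs
\[
W_p=\{(x,\langle p,x\rangle)\colon x\in\R^k\},\qquad|p|<1,
\]
and the kernel of the projection $\Pi_p$ onto $W_p$ is spanned by $v_p=(F(p),1)$ with $|F(p)|<1$. We regard $E$ as a subset of $\R^k$. The mapping $F$ is continuous, and $\Pi_p=\Id-f_p(\cdot)v_p$, where $f_p$ is a positive multiple of $(-p,1)$. By Lemma~\ref{lem:proj}(i), the following holds.
\begin{itemize}
\item[$(*)$] If $F(q)\ne F(p)$, then there is a norm-one projection of $W_p$ onto $\{(x,\langle p,x\rangle)\colon x\perp q-p\}$ whose kernel is spanned by $\Pi_p(F(q)-F(p),0)$.
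\end{itemize}

Next we look at the fibres of $F$. Fix $p\in E$, and let $D$ be the set of all $q\in\R^k$, $|q|<1$, for which the projection onto $W_q$ along $v_p$ has norm one. Convex combinations of such projections are again of this kind, so $D$ is convex. If $q$ is an interior point of $D$, then the projection onto $W_q$ along $v_p$ is flat. Indeed, for unit vectors $w\in W_q$ and uniformly small~$t$, the vector $w+tv_p$ lies in some $W_{q'}$ with $q'\in D$, so $w$ and $w+tv_p$ are images of each other under norm-one projections. Hence the fibre $F^{-1}(F(p))$ lies in the boundary of $D$.

Consequently, the limiting directions of secants from $p$ to nearby points of this fibre lie in the boundary of the tangent cone of $D$ at $p$. Since this cone is convex, they form a null set of directions. We obtain the following.
\begin{itemize}
\item[$(**)$] For almost every line $\ell$ through $p$: if $q_j\in E\setminus\{p\}$ tend to $p$ and the lines through $p$ and $q_j$ tend to $\ell$, then $F(q_j)\ne F(p)$ for all large $j$.
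\end{itemize}

Let $k\ge3$ and choose $p$ as in Lemma~\ref{lem:cone}. By $(*)$ and $(**)$, the $1$-complemented hyperplanes of $W_p$ are dense among all of its hyperplanes. They also form a closed set. Hence $W_p$ is Euclidean by the Blaschke--Kakutani theorem.

Let now $k=2$ and choose $p$ as in Lemma~\ref{lem:point}. We check the assumptions of Lemma~\ref{lem:pencil}. Inequality~\eqref{eq:orient} is Lemma~\ref{lem:proj}(ii). By $(**)$, almost every line through $p$ contains points $q\in E$ arbitrarily close to $p$ with $F(q)\ne F(p)$. By continuity, $F$ takes infinitely many values on such a line. Suppose that $F$ maps a neighbourhood of $p$ into a line. Then $(*)$ provides a single vector $w_0\in W_p\setminus\{0\}$ such that $\|w+tw_0\|\ge\|w\|$ for all $t$ and a dense set of $w\in W_p$. By continuity this holds for $w=w_0$ and $t=-1$, which is absurd.

So Lemma~\ref{lem:pencil} applies. Define an invertible operator on $W_p$ by $S(x,\langle p,x\rangle)=\Pi_p(Rx^\perp,0)$, where $x^\perp$ is $x$ rotated by a right angle. By $(*)$ and continuity,
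\[
\|w+tSw\|\ge\|w\|\qquad\text{for all } w\in W_p,\ t\in\R.
\]
It follows that $\|e^{(t+h)S}w\|\ge\|e^{tS}w\|-O(h^2)$ for $h$ of either sign. Thus the locally Lipschitz function $t\mapsto\|e^{tS}w\|$ has derivative zero wherever it is differentiable, and the operators $e^{tS}$ are isometries. A nontrivial bounded one-parameter group of operators on a plane is conjugate to the group of rotations. Hence the unit circle of $W_p$ is an ellipse.
\end{proof}

The last tool for the proof of the theorem is A.~D.~Alexandrov's theorem on second derivatives of convex functions, in its version for subdifferentials, applied to $\frac12\|\cdot\|^2$.

\begin{lemma}[{see~\cite{Rockafellar}}]\label{lem:alex}
There are a Borel set $\Omega\subset Y$ of full measure and symmetric positive semidefinite operators $T_x\colon Y\to Y^*$, depending in a Borel way on $x\in\Omega$, such that $Jx$ is a singleton and
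\[
\sup_{g\in J(x+h)}\|g-Jx-T_xh\|=o(\|h\|)\qquad\text{as } h\to0.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $m=n-k$. The $1$-complemented subspaces form a closed set, the cylindrical ones an open set and the quadratic ones an $F_\sigma$-set. So the set in question is Borel. Suppose that its dimension exceeds $km-1$.

We work in a suitable chart, writing $Y=\R^k\times\R^m$ and $W_A=\{(u,Au)\colon u\in\R^k\}$ for $A\in\R^{m\times k}$. By Frostman's lemma there are $\sigma\in(0,1)$ and a nonzero measure $\mu$ with $I_{km-\sigma}(\mu)<\infty$ on a compact set $E$ such that every $W_A$, $A\in E$, is $1$-complemented but neither quadratic nor cylindrical. The pairs $(A,\Pi)$, where $A\in E$ and $\Pi$ is a norm-one projection onto $W_A$, form a compact set. So there is a Borel selection $A\mapsto\Pi_A$. By Lusin's theorem we may shrink $E$ and assume that it is continuous.

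\emph{Step 1: $W_A$ is Euclidean for $\mu$-almost every $A$.} Choose a basis $z_1,\dots,z_m$ of $\R^m$ consisting of vectors as in Lemma~\ref{lem:matrices}(i). The vectors $v_i=(\Id-\Pi_A)(0,z_i)$ form a basis of $\ker\Pi_A$. The restriction of $\Pi_A$ to $W_A+\R(0,z_i)$ is a norm-one projection with kernel $\R v_i$. These $m$ restrictions cannot all be flat. Otherwise, by convexity, $\|w+v\|\le\|w\|$ for all $w\in W_A$ and all $v$ in the convex hull of the vectors $\pm\varepsilon\|w\|v_i$. The reverse inequality holds as $\|\Pi_A\|=1$, so $W_A$ would be cylindrical.

If the claim is false, we can therefore find an index $i$ and a compact $K\subset E$ with $\mu(K)>0$ such that, for all $A\in K$, the space $W_A$ is not Euclidean and the $i$-th restriction is not flat. By Lemma~\ref{lem:matrices}(i), $K$ meets some affine subspace $\{A_0+z_if^\top\colon f\in\R^k\}$ in a set of dimension greater than $k-1$. This affine subspace is a chart for the hyperplanes of $V=W_{A_0}+\R(0,z_i)$, and we obtain a contradiction to Proposition~\ref{prop:hyper}.

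Shrinking $E$ again, we assume that the norm of each $W_A$, $A\in E$, comes from an inner product $(\cdot\,|\,\cdot)_A$. The formula $\langle S_Au,y\rangle=((u,Au)\,|\,\Pi_Ay)_A$ then defines a linear mapping $S_A\colon\R^k\to Y^*$ with
\begin{equation}\label{eq:SA}
S_Au\in J(u,Au)\qquad\text{for all } u\in\R^k.
\end{equation}

\emph{Step 2: for $\mu$-almost every $A$ there is an operator $T(A)$ with $T_{(u,Au)}=T(A)$ for almost all $u\in U$, and $W_A\subset C_{T(A)}$.} By Lemma~\ref{lem:matrices}(ii), for $\mu$-almost every $A$ the set $U_A=\{u\in U\colon(u,Au)\in\Omega\}$ has full measure in $U$. Moreover, $\mu$-almost every $A$ satisfies the conclusion of Lemma~\ref{lem:cone}. Fix an $A$ with both properties. Differentiating~\eqref{eq:SA} at $u\in U_A$ gives
\begin{equation}\label{eq:along}
T_{(u,Au)}(u',Au')=S_Au'\qquad\text{for all } u'\in\R^k.
\end{equation}
So the restriction of $T_{(u,Au)}$ to $W_A$ does not depend on $u$.

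Now let $z\in\R^m\setminus\{0\}$ and $i\in\{1,2\}$. There are $A_j\in E$ and real numbers $t_j\to0$ with $(A_j-A)/t_j\to ze_i^\top$. By~\eqref{eq:SA} and Lemma~\ref{lem:alex},
\[
\frac{S_{A_j}u-S_Au}{t_j}\to u_i\,T_{(u,Au)}(0,z)\qquad\text{for all } u\in U_A.
\]
The left-hand side is linear in $u$, and $U_A$ spans $\R^k$. Hence the right-hand side is the restriction of a linear mapping $L_i$. The polynomial identity $u_2L_1u=u_1L_2u$ holds on $U_A$ and so everywhere. Thus $L_1$ vanishes on $\{u_1=0\}$, i.e.\ $L_1u=u_1g$ for some $g\in Y^*$. This means that $T_{(u,Au)}(0,z)=g$ for almost all $u$. Letting $z$ run through a basis, we see that $T_{(u,Au)}$ is almost everywhere equal to a single operator $T(A)$. By~\eqref{eq:SA} and~\eqref{eq:along} we have $W_A\subset C_{T(A)}$. The mapping $A\mapsto T(A)$ is measurable by Fubini's theorem.

\emph{Step 3: $T(A)$ is constant on a set of positive measure.} Partition the space of operators into countably many Borel sets $\mathcal T_i$ of diameter at most $\delta$, and let $\mu_i$ be the restriction of $\mu$ to $\{A\colon T(A)\in\mathcal T_i\}$. By Step~2, the measures $\nu_{\mu_i}$ are concentrated on the disjoint sets $\{x\in\Omega\colon T_x\in\mathcal T_i\}$. Hence Lemma~\ref{lem:matrices}(ii) gives
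\[
0<\|\nu_\mu\|_2^2=\sum_i\|\nu_{\mu_i}\|_2^2\le C\iint_{|T(A)-T(A')|\le\delta}|A-A'|^{\sigma-km}\,d\mu(A)\,d\mu(A').
\]
Letting $\delta\to0$ and using dominated convergence, we find that $T(A)=T(A')$ on a set of positive $\mu\otimes\mu$-measure. So there is a $T$ for which $E_T=\{A\colon T(A)=T\}$ has positive $\mu$-measure.

The nonzero absolutely continuous measure $\nu_{\mu|_{E_T}}$ is concentrated on $C_T$. Therefore $T\in\Q(Y)$, and the subspaces $W_A$ with $A\in E_T$ are quadratic. This contradicts the choice of $E$.
\end{proof}

The bound in Theorem~\ref{thm:main} cannot be improved for any $k$ and $n$.

\begin{example}\label{ex:sharp}
Let $Y_0=\R\oplus_4\ell_2^k$. For every hyperplane $H$ of $\ell_2^k$, the subspace $W_0=\R\oplus H$ is the range of a norm-one projection $\Pi_0$. It is not Euclidean, since it contains $\ell_4^2$.

Let $Y=Y_0\oplus_\infty\ell_2^{n-k-1}$, and let $W$ be the graph of an operator $B\colon W_0\to\ell_2^{n-k-1}$ with $\|B\|<1$. Then $(y_0,y_1)\mapsto(\Pi_0y_0,B\Pi_0y_0)$ is a norm-one projection onto $W$. As $W$ is isometric to $W_0$, it is not quadratic. Near $W\setminus\{0\}$ the norm of $Y$ equals $\|y_0\|$, and $Y_0$ is strictly convex. So a complement $Z$ as in the definition of a cylindrical subspace would lie in $\{0\}\oplus\ell_2^{n-k-1}$, whose dimension is too small. The subspaces $W$ form a submanifold of $G_k(Y)$ of dimension
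\[
(k-1)+k(n-k-1)=k(n-k)-1.
\]
For $k=n-1$, the space $Y=Y_0$ is smooth and strictly convex.
\end{example}

\section{Alternating projections for almost all pairs of subspaces}

We return to a smooth and strictly convex space $X$ of dimension $n$. Its duality mapping $J$ is a bijection whose inverse is the duality mapping of $X^*$, and $\ker P_L=J^{-1}(L^\perp)$ for every subspace $L$. We will also use that $P_Lx$ depends continuously on $(L,x)$, and that $P_L(tx+y)=tP_Lx+y$ for $t\in\R$ and $y\in L$.

Every $T\in\Q(X)$ agrees with the injective mapping $J$ on a set of positive measure, so by Fubini's theorem its kernel is trivial. Hence $T$ defines an inner product. We write $L^{\perp_T}=T^{-1}(L^\perp)$ for the corresponding orthogonal complement. The same argument applies to $X^*$. It follows that $\Q(X^*)=\{T^{-1}\colon T\in\Q(X)\}$ and $C_{T^{-1}}=T(C_T)$. Thus $L^\perp$ is a quadratic subspace of $X^*$ if and only if
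\begin{equation}\label{eq:contact}
L^{\perp_T}\subset C_T\qquad\text{for some } T\in\Q(X).
\end{equation}

\begin{corollary}\label{cor:linear}
If a subspace $L$ satisfies~\eqref{eq:contact}, then for every subspace $M\supset L$ the mapping $P_M$ is the $T$-orthogonal projection onto $M$. Conversely, for $1\le l\le n-2$, the set of those $L\in G_l(X)$ for which $P_L$ is linear but~\eqref{eq:contact} fails has Hausdorff dimension at most $l(n-l)-1$.
\end{corollary}

\begin{proof}
If~\eqref{eq:contact} holds and $M\supset L$, then $J=T$ on $M^{\perp_T}$. So $P_M$ vanishes on $M^{\perp_T}$, which gives the first claim. If $P_L$ is linear, then $(\Id-P_L)^*$ is a norm-one projection onto $L^\perp$. Since $X^*$ is strictly convex, $L^\perp$ is not cylindrical. Now apply Theorem~\ref{thm:main} with $Y=X^*$ and $k=n-l$.
\end{proof}

To get from convergence of the alternating projections to linearity, we use the identity $P_{M\cap N}P_N=P_{M\cap N}$, whose role was pointed out in~\cite[Section~2]{BL}.

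\begin{proposition}\label{prop:nested}
Assume that $P_L$ is not linear and let $\dim L<b<n$. Among the $b$-dimensional subspaces $N\supset L$, those with $P_LP_N=P_L$ form a null set.
\end{proposition}

\begin{proof}
Denote the closed set of these subspaces by $\mathcal N$. For a subspace $V\supset L$ consider the linear subspace
\[
\Lambda(V)=\{u\in V\colon P_L(x+tu)=P_Lx\text{ for all } x\in V,\ t\in\R\}.
\]
The restriction $P_L|_V$ is linear if and only if $V=L+\Lambda(V)$.

First let $V\supset L$ have dimension $b+1$ and assume that $P_L|_V$ is not linear. We show that almost no hyperplane of $V$ containing $L$ belongs to $\mathcal N$. Choose a nonzero $\varphi\in V^*$ which vanishes on $L+\Lambda(V)$. Let $f\in V^*$ be such that $N=\ker f\in\mathcal N$, and let $u\in V$ be a unit vector with $f(u)=\|f\|$. Then $P_Nu=0$, so $P_N|_V$ is the linear projection along $u$. From $P_L=P_LP_N$ we obtain $u\in\Lambda(V)$. Consequently
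\[
\|f+t\varphi\|\ge(f+t\varphi)(u)=\|f\|\qquad\text{for all } t\in\R.
\]
Since $V^*$ is strictly convex, each line parallel to $\varphi$ contains at most one such $f$. Hence these functionals form a null set in the annihilator of $L$ in $V^*$, as required.

Fubini's theorem on the flags $L\subset N\subset V$ now shows that, for almost every $N\in\mathcal N$, the mapping $P_L$ is linear on some $V\supset N$, and hence on $N$. For such an $N$, for $u\in N\cap\ker P_L$ and for all $x\in X$ and $t\in\R$, we have
\[
P_L(x+tu)=P_LP_N(x+tu)=P_L(P_Nx+tu)=P_LP_Nx=P_Lx.
\]
Thus $u\in\Lambda(X)$ and $N\subset L+\Lambda(X)$. The latter is a fixed proper subspace of $X$, so it contains only a null set of the subspaces $N$.
\end{proof}

We choose $M\in G_a(X)$ and $N\in G_b(X)$ independently and uniformly with respect to an auxiliary Euclidean structure. If $a+b\le n$, then almost surely $M\cap N=\{0\}$, and~\eqref{eq:vN} holds by Stiles' theorem. It also holds if $a=n$ or $b=n$. The next theorem settles all remaining cases.

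\begin{theorem}\label{thm:pairs}
Let $X$ be a smooth and strictly convex space of dimension $n$, and let $a,b<n<a+b$. For almost every pair $(M,N)\in G_a(X)\times G_b(X)$, each of the following conditions implies the other three.
\begin{enumerate}[(i)]
\item $(P_MP_N)^jx\to P_{M\cap N}x$ for every $x\in X$.
\item $P_{M\cap N}$ is linear.
\item $(M\cap N)^{\perp_T}\subset C_T$ for some $T$ in the countable set $\Q(X)$.
\item There is an inner product on $X$ for which $P_M$, $P_N$ and $P_{M\cap N}$ are orthogonal projections.
\end{enumerate}
\end{theorem}

\begin{proof}
For every pair, (iii) implies (iv) by Corollary~\ref{cor:linear}, and (iv) implies (i) by von Neumann's theorem.

Almost surely $L=M\cap N$ has dimension $l=a+b-n$, where $1\le l\le n-2$ and $l<b$. By rotation invariance, the flag $L\subset N$ is uniformly distributed. If (i) holds, then
\[
P_LP_Nx=\lim_{j\to\infty}(P_MP_N)^jP_Nx=\lim_{j\to\infty}(P_MP_N)^jx=P_Lx.
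\]
The flags with $P_LP_N=P_L$ and nonlinear $P_L$ form a Borel set, which is null by Proposition~\ref{prop:nested} and Fubini's theorem. So (i) implies (ii) almost surely. Finally, (ii) implies (iii) almost surely by Corollary~\ref{cor:linear}.
\end{proof}

\begin{corollary}\label{cor:zero}
Let $X$, $a$ and $b$ be as in Theorem~\ref{thm:pairs}. If the unit sphere of $X$ meets the surface of every centred ellipsoid in a set of area zero, then~\eqref{eq:vN} has probability zero. This is the case for $\ell_p^n$ with $1<p<\infty$, $p\ne2$, and whenever the norm is non-Euclidean and real analytic outside the origin.
\end{corollary}

\begin{proof}
The assumption gives $\Q(X)=\emptyset$, so (iii) never holds. If the square of an analytic norm agrees with a quadratic form on a set of positive measure, then it does so everywhere. For $\ell_p^n$ the same argument gives agreement on a closed orthant. Then $(1+t^p)^{2/p}$ would be a quadratic polynomial in $t\ge0$, and its expansion at zero forces $p=2$.
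\end{proof}

We finish with an example showing that positive probability does not force any open piece of the unit sphere to be an ellipsoid.

\begin{example}\label{ex:caps}
Let $n\ge3$. Choose inductively open caps $\pm D_i\subset S^{n-1}$ with pairwise disjoint closures, with dense union and with radii of sum less than a small $\delta>0$. Let $\phi_i$ be an even $C^\infty$-function on the sphere which is positive and real analytic on $\pm D_i$ and vanishes elsewhere. For sufficiently small $\varepsilon_i>0$, the formula
\[
\|x\|^2=|x|^2\Big(1+\sum_i\varepsilon_i\phi_i(x/|x|)\Big)
\]
defines a strictly convex space $Y$ whose norm is $C^\infty$ outside the origin.

A quadratic form which agrees with $\|\cdot\|^2$ on a subset of positive measure of the cone over $D_i$ agrees with it on the whole cone. It then agrees with $|\cdot|^2$ to infinite order at a nonzero boundary point and so equals $|\cdot|^2$, which contradicts $\phi_i>0$. Hence $\Q(Y)=\{\Id\}$, and a subspace is quadratic if and only if it misses all the caps. A random proper subspace meets a cap of radius $r$ with probability $O(r)$. So the quadratic subspaces form a closed nowhere dense set of probability $1-O(\delta)$.

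By Theorem~\ref{thm:main}, for $2\le k<n$ the closed set of $1$-complemented subspaces in $G_k(Y)$ is nowhere dense as well, although its probability is $1-O(\delta)$. By Theorem~\ref{thm:pairs}, for $X=Y^*$ and $a,b<n<a+b$, the set of pairs satisfying~\eqref{eq:vN} has probability $1-O(\delta)$ and empty interior.
\end{example}

\end{document}
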